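# Learning Deep ReLU Transformers Exactly from Comparison Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can a Transformer be reconstructed from black-box queries in polynomial time? Existing guarantees cover one attention layer. We give a positive answer at every depth, for multi-head softmax attention, causal or unmasked, interleaved with residual ReLU blocks. We assume that the weights are in general position and that the feed-forward blocks before the last are onto. A deterministic algorithm then makes polynomially many queries, with polynomially many bits of precision, and returns a Transformer that agrees with the target on all prompts of all lengths. It runs in polynomial time when, for example, the feed-forward residual branches have norm product below one. The attention weights need not be small. If the oracle only reports which of two prompts scores higher, the target is recovered up to an increasing affine map. The proof shows that the influence of one rare token on an otherwise constant prompt is a sum of exponentials, with one term for each head of each layer. Without the onto condition, exact learning can require exponentially many queries at depth two.

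## 1 Introduction

Trained models are often available only through an interface that scores or ranks inputs. Whether such access reveals the model is the classical question of learning with queries, and it also underlies model-extraction attacks. For Transformers, Bhattamishra et al. (2026) learn a single attention head from value queries, and Kim and Kim (2026) treat several heads. Both results concern one attention layer and leave the multilayer problem open.

Depth creates two difficulties. The output is a composition of softmaxes, so the algebra that inverts one layer no longer applies. Also, a line through a deep ReLU network can cross exponentially many linear pieces, and a kink in the output does not reveal which layer caused it.

We address both with prompts that contain one probe token among many copies of a background token. To first order in the frequency of the probe, the layers contribute additively. We compute this first-order term exactly from short prompts. It contains one exponential per head, and the exponent of a head depends only on that head and the layers below it. The heads of layer $\ell+1$ therefore reveal when a neuron of layer $\ell$ switches, regardless of what happens higher up. This lets us learn one layer at a time.

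The guarantee rests on three conditions.

- **Precise queries.** Tokens are arbitrary rational vectors, and answers are accurate to polynomially many bits.
- **General position.** The weights avoid an explicit set of measure zero.
- **Reachable hidden states.** Each feed-forward block before the last maps $\mathbb R^d$ onto $\mathbb R^d$.

**Contributions.** (i) We learn Transformers of arbitrary depth exactly, with a number of queries polynomial in the depth, widths, number of heads and bit length (Theorem 1). (ii) We obtain polynomial running time under a positivity condition on the feed-forward weights (Theorem 2). (iii) We recover attention scores behind an arbitrary ReLU network without learning that network (Corollary 1). (iv) We show that the reachability condition cannot simply be dropped (Proposition 3). All positive results hold with comparisons alone.

## 2 Related Literature

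### 2.1 Learning Attention

Chen and Li (2025) learn one multi-head layer from random examples. Bhattamishra et al. (2026) recover one head with $O(d^2)$ value queries. They extend this to a one-layer Transformer by isolating the odd part of the output, assuming access to a learner for the feed-forward network. Kim and Kim (2026) study multi-head attention in the query model. As far as we know, they also vary the number of copies of a token, and we claim no novelty for that device. Carlini et al. (2024) extract the final projection of deployed language models.

To our knowledge, Theorem 1 is the first polynomial query bound for Transformers with more than one layer. It does not improve the query counts known for one layer.

### 2.2 Extracting ReLU Networks

Polynomial guarantees are known for one hidden layer (Milli et al., 2019; Chen et al., 2021) and, under further assumptions, for two (Daniely and Granot, 2023). Rolnick and Kording (2020) and Carlini et al. (2020) reconstruct deeper networks by locating kinks and measuring derivative jumps, without a worst-case bound polynomial in the depth. We borrow the use of kinks and jumps. The new ingredient is a test that detects the kinks of one chosen layer and ignores all others.

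Our first-order term is an influence function in the sense of Hampel (1974), with attention viewed as a map on empirical measures (Sander et al., 2022). We decode it by Prony's classical method.

## 3 Problem Setup

**Transformer model.** A prompt is a sequence $X=(x_1,\dots,x_N)$ in $\mathbb R^d$. Layer $\ell\in[L]$ first applies $H$ attention heads:

$$
x_i\mapsto x_i+\sum_{h=1}^H V_{\ell h}\sum_j\pi^h_{ij}x_j,
\qquad
\pi^h_{ij}\propto\exp\big(x_j^\top(W_{\ell h}x_i+w_{\ell h})\big). \tag{1}
$$

The weights $\pi^h_{ij}$ are normalized over all $j$ in the *unmasked* model and over $j\le i$ in the *causal* model. The layer then applies to each token the block

$$
f_\ell(p)=p+B_\ell(A_\ell p+b_\ell)_+ . \tag{2}
$$

Here $A_\ell\in\mathbb R^{m\times d}$ has rows $a_{\ell j}^\top$, $B_\ell$ has columns $B_{\ell j}$, and $m\ge d\ge2$. The output is $F(X)=\theta^\top x+\theta_0$, where $x$ is the final state of the last token. We write $F_1(q)$ for the output on the one-token prompt $(q)$. Every constant prompt $(q,\dots,q)$ has this output.

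All weights are rationals of at most $\beta$ bits. The learner knows $L,H,d,m,\beta$ and the type of mask. Put $n=L+H+d+m+\beta$. A rational object is *short* if its bit length is $\mathrm{poly}(n)$. A number is *tiny* if it equals $2^{-\mathrm{poly}(n)}$ for a sufficiently large polynomial, given the choices made before it.

**Queries.** A *comparison* with tolerance $\tau$ takes prompts $X,X'$ and returns a sign. The answer must be the sign of $F(X)-F(X')$ when $|F(X)-F(X')|>\tau$, and is otherwise arbitrary. Value queries with error at most $\tau/2$ can simulate comparisons. So can exact values of $F$ passed through an unknown strictly increasing function.

**Linear pieces.** A *pattern* $\sigma=(\sigma_1,\dots,\sigma_L)\in\{0,1\}^{Lm}$ declares each neuron on or off. Freezing the neurons according to $\sigma$, define

$$
M_\ell=I+\sum_hV_{\ell h},\qquad
D_\ell=I+B_\ell\,\mathrm{diag}(\sigma_\ell)A_\ell,\qquad
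J_\ell=D_{\ell-1}\cdots D_1,
$$

with $J_1=I$. On the prompt $(q)$, the frozen state $q_\ell$ entering layer $\ell$ is an affine function of $q$. So is every frozen preactivation.

Starting from $g_{L+1}=\theta$, define

$$
r_\ell=D_\ell^\top g_{\ell+1},\qquad
g_\ell=\begin{cases}M_\ell^\top r_\ell&\text{(unmasked)},\\ r_\ell&\text{(causal)}.\end{cases}
$$

Each head has an affine *score map* and a *coefficient*:

$$
k_{\ell h}(q)=J_\ell^\top(W_{\ell h}q_\ell+w_{\ell h}),\qquad
c_{\ell h}=J_\ell^\top V_{\ell h}^\top r_\ell. \tag{3}
$$

The linear part of $k_{\ell h}$ is its *slope* $K_{\ell h}$. It depends on $\sigma$ only through $\sigma_1,\dots,\sigma_{\ell-1}$.

A point $q$ is *regular* if no preactivation vanishes on the prompt $(q)$. At a regular point, these quantities are evaluated at its actual pattern.

## 4 A Structural Identity for One Rare Token

Suppose a head attends to $N-1$ tokens in state $x$ and one probe in state $x+\delta$. For a query state $y$, the weight $\pi$ on the probe satisfies

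$$
\log\frac{\pi}{1-\pi}=\delta^\top(Wy+w)-\log(N-1). \tag{4}
$$

This is the log-odds identity of logit choice (see Xiong et al., 2026, Lemma 1), with the probe as the outside option. The last term has a known coefficient in every head and every layer. The learner can therefore control all heads at once through $N$.

**Lemma 1 (Probe identity).** *Let $q$ be regular and $u\in\mathbb R^d$. For $N\ge3$, let $X_N(t)=(q,\dots,q,q+tu,q)$ have length $N$. Then $F(X_N(t))$ is analytic near $t=0$. Let $\varphi_j(N)$ be its $j$th Taylor coefficient, and put*

$$
\mu_s=\sum_{\ell,h}(u^\top c_{\ell h})\,\big(u^\top k_{\ell h}(q)\big)^s .
$$

*For $j\ge1$, the function $(N(N-1))^{jL}\varphi_j(N)$ is a polynomial in $N$ of degree at most $2jL-1$. Its coefficient of $N^{2jL-1}$ is $\mu_{j-1}/(j-1)!$.*

The proof is in Appendix A. Coefficient by coefficient in $t$, the lemma says that

$$
\lim_{N\to\infty}N\big(F(X_N(t))-F_1(q)\big)
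=\sum_{\ell,h}t\,(u^\top c_{\ell h})\,e^{t\,u^\top k_{\ell h}(q)} .
$$

The right side contains no nested softmax. The polynomial dependence on $N$ lets us compute this limit from prompts of polynomial length.

## 5 Reading All Heads at One Input

The *signature* at a regular point consists of $g_1$ and the unordered list of pairs $(k_{\ell h},c_{\ell h})$ with $c_{\ell h}\ne0$. Each score map is given as an affine function. The vectors $g_1$ and $c_{\ell h}$ are given up to one common positive factor. The list does not say which layer a head belongs to.

### 5.1 Extrapolation in the Prompt Length

Near a regular point, $F_1$ is affine. One-token prompts can therefore serve as a ruler that turns comparisons into measurements. The unit of this ruler is unknown, but it does not affect the exponents.

**Algorithm 1 (Signature at $q$).**

1. Choose $v$ with $\gamma=v^\top\nabla F_1(q)>0$. Measure $(F(X)-F_1(q))/\gamma$ by bisection against the prompts $(q+sv)$.
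2. Estimate $\varphi_j(N)/\gamma$ by finite differences, for $1\le j\le2LH$ and $3\le N\le2jL+2$.
3. Interpolate in $N$ and round, obtaining $\mu_s/\gamma$ exactly for $s<2LH$.
4. Apply Prony's method to obtain the pairs $(u^\top k_{\ell h}(q),\,u^\top c_{\ell h}/\gamma)$.
5. Do this for $(d+1)^2$ nearby pairs $(u,q)$, and solve for the score maps and coefficients. Obtain $g_1/\gamma$ by perturbing the last token.

### 5.2 Analysis

**Proposition 1 (Exact signatures).** *Let $q$ be short and regular. Suppose that $\nabla F_1(q)\ne0$ and that the slopes $K_{\ell h}$ at $q$ are distinct. For tiny $\tau$, Algorithm 1 returns the signature at $q$ in polynomial time. This remains true if each $f_\ell$ is an arbitrary ReLU network with a short description, with $D_\ell$ its Jacobian.*

The proof is in Appendix B. For $L=1$ the score maps are $q\mapsto W_{1h}q+w_{1h}$, which gives the following.

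**Corollary 1 (Attention behind an arbitrary network).** *Consider one attention layer with distinct matrices $W_{1h}$, followed by any ReLU network with a short description. Given a short regular $q$ with $\nabla F_1(q)\ne0$, comparisons of tiny tolerance recover $(W_{1h},w_{1h})$ in polynomial time for every head with $c_{1h}\ne0$.*

## 6 Learning All Layers

A *tail* is the Transformer formed by layers $i,\dots,L$ and the readout. Its score maps and coefficients are defined as in Section 3, relative to its own input.

**Assumption 1 (General position).** *The following hold in every tail, for all patterns $\sigma,\sigma'$.*

1. *The matrices $M_\ell$ and $D_\ell$ are invertible, and $A_\ell$ has rank $d$. The frozen preactivations of any two distinct neurons have linearly independent gradients.*
2. *All $c_{\ell h}$ and all $B_{\ell j}^\top g_{\ell+1}$ are nonzero.*
3. *$K_{\ell h}(\sigma)=K_{\ell'h'}(\sigma')$ only if $(\ell,h)=(\ell',h')$ and the patterns agree on the layers of the tail below $\ell$. If $\sigma_L\ne\sigma'_L$, then $r_L(\sigma)$ and $r_L(\sigma')$ are linearly independent.*
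4. *Suppose the tail starts at $i<L$. As its input $z$ ranges over the hyperplane of any neuron of layer $i$, the vectors $\sum_{\ell>i,h}k_{\ell h}(z)$ span $\mathbb R^d$.*

These conditions exclude exact coincidences among the weights. They hold for almost all weights, including those with low-rank heads (Section 7.1).

**Assumption 2 (Reachability).** *The maps $f_1,\dots,f_{L-1}$ are onto $\mathbb R^d$.*

Once the first layers are known, this condition lets the learner place any chosen state at the input of the next layer.

### 6.1 Layer Peeling

The weights themselves are not identifiable, because $z_+=z+(-z)_+$ and a change of basis can absorb the linear term. We use this freedom to fix a normal form.

**Lemma 2 (Rebasing).** *Under Assumption 1, fix a layer $i$ and $\sigma^0\in\{0,1\}^m$. Let $\Psi$ be $f_i$ frozen at $\sigma^0$. Then $\Psi^{-1}\circ f_i$ has the form (2), with the preactivations of the neurons that are on in $\sigma^0$ negated. After replacing $f_i$ by this map, one can change the later layers and the readout so that $F$ is unchanged. Assumptions 1 and 2 are preserved, as are the signatures of all tails starting at or before layer $i$.*

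**Algorithm 2 (Layer peeling).** Fix a line in general position. For $i=1,\dots,L$, compute signatures of the tail starting at layer $i$ by running Algorithm 1 at preimages under the known layers. Then do the following.

1. **Scores.** Identify the heads of layer $i$ as those whose slopes occur at both ends of the line.
2. **Neurons.** If $i<L$, two points have the same layer-$i$ pattern exactly when they share a further slope. If $i=L$, use the direction of $g_L$ instead. Find the $m$ hyperplanes of layer $i$ by bisection with this test.
3. **Values.** Solve $c_{ih}=V_{ih}^\top r_i$, using points on both sides of each hyperplane.
4. **Output weights.** Rebase so that all neurons of layer $i$ are off at the left end of the line. Recover $B_i$ from the jumps of the later score maps. In the last layer, use the jumps of $r_L$.

Step 2 searches for only $m$ points on each line, however many kinks the deeper layers place there.

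### 6.2 Analysis

**Theorem 1 (Exact learning at every depth).** *There is a polynomial $P_0$ with the following property. Under Assumptions 1 and 2, and with $\tau\le2^{-P_0(n)}$, Algorithm 2 makes at most $P_0(n)$ comparisons. It returns a Transformer $\widehat F$ with the same $L,H,d,m$ such that, for some $\lambda>0$ and $\lambda_0\in\mathbb R$,*

$$
\widehat F(X)=\lambda F(X)+\lambda_0\qquad\text{for every prompt }X\text{ of every length}.
$$

*With value queries of error at most $\tau/2$, it returns $\widehat F=F$.*

*Each queried prompt has short entries, at most two distinct tokens, and length at most $4L^2H+2$. The algorithm is deterministic. Its running time is polynomial apart from polynomially many preimage computations under known blocks (2), each of which takes at most $2^m\mathrm{poly}(n)$ time.*

The constants $\lambda,\lambda_0$ cannot be determined from exact comparisons. All proofs for this section are in Appendix C.

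### 6.3 Example: Positive Definite Blocks

**Theorem 2 (Polynomial time).** *Suppose that $s^\top(I+A_\ell B_\ell)s>0$ for all $s\ne0$ and all $\ell<L$. Then Assumption 2 holds. If Assumption 1 also holds, the algorithm of Theorem 1 runs in time $\mathrm{poly}(n)$.*

The condition holds when $\|A_\ell\|\|B_\ell\|<1$, as in invertible residual networks (Behrmann et al., 2019). It also holds near $B_\ell=A_\ell^\top$ at any norm. It does not constrain the attention weights.

## 7 Discussion and Extension

### 7.1 General Position Is Typical

**Proposition 2.** *Parametrize each $W_{\ell h}$ and $V_{\ell h}$ as a product of a $d\times d_0$ and a $d_0\times d$ matrix, where $d_0H\ge d$. Assumption 1 fails only on a set of parameters of Lebesgue measure zero. If each parameter is drawn independently and uniformly from its own set of at least $4^{Lm}\mathrm{poly}(L,H,d,m)/\delta$ values, it holds with probability at least $1-\delta$.*

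Thus an arbitrarily small random perturbation, with polynomially many random bits per weight, puts any such Transformer in general position with high probability. The usual head dimension $d_0=d/H$ is covered.

### 7.2 A Lower Bound without Reachability

**Proposition 3.** *For each $d\ge3$ there is a family of Transformers with $L=2$, $H=1$, $m=2d$ and $\beta=\mathrm{poly}(d)$ that satisfy Assumption 1 and have the following property. Any deterministic algorithm that learns every member up to an increasing affine map makes at least $2^{d-1}$ exact value queries on some member.*

Both propositions are proved in Appendix D.

### 7.3 Scope

The model has no layer normalization or positional encoding, and the proof uses piecewise linear activations. The tolerance is exponentially small, and tokens are not restricted to a vocabulary. The results therefore concern exact query learning and do not give a practical attack on low-precision text interfaces. Whether Assumption 2 can be removed for approximate learning under an input distribution remains open.

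## 8 Conclusion

Deep ReLU Transformers in general position, with onto feed-forward blocks, can be learned exactly from polynomially many queries. For positive definite blocks, the running time is also polynomial. Attention is what makes this possible: each head exposes the state of the layers below it, so the network can be reconstructed one layer at a time.

## Appendix A. Proof of Lemma 1

For small real $t$, every token has the pattern of $q$, by continuity. We may therefore freeze the neurons, which makes the output analytic in $t$.

Put $\alpha=1/N$ and $\alpha'=1/(N-1)$, and treat them as indeterminates. Let $\mathcal I_\ell$ be the set of formal series $\sum_{j\ge1}Q_j(\alpha,\alpha')t^j$ in which $Q_j$ is a polynomial of total degree at most $j\ell$. This set is closed under linear combinations, products, and substitution into a power series without constant term. Moreover, $\mathcal I_\ell$, $\alpha\mathcal I_\ell$ and $\alpha'\mathcal I_\ell$ are contained in $\mathcal I_{\ell+1}$.

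We show by induction that each state entering layer $\ell$ differs from $q_\ell$ by a vector with entries in $\mathcal I_{\ell-1}$. This is clear for $\ell=1$.

**Unmasked model.** All background tokens have a common state $q_\ell+\xi$. Write the probe state as $q_\ell+\xi+\delta$. By (4), the average that a head returns to a token in state $y$ is

$$
q_\ell+\xi+\frac{\alpha e^{\Delta}\delta}{1+\alpha(e^{\Delta}-1)},
\qquad \Delta=\delta^\top(W_{\ell h}y+w_{\ell h}).
$$

Since $\Delta\in\mathcal I_{\ell-1}$, the series $\alpha\delta$, $e^\Delta-1$ and $\alpha(e^\Delta-1)$ have entries in $\mathcal I_\ell$. So does the fraction, which proves the induction step.

At $\alpha=0$, all tokens receive the same average. Hence $\xi=0$ and $\delta=tJ_\ell u$ at every layer. For a background token this gives $\Delta=t\,u^\top k_{\ell h}(q)$. Let $\alpha\zeta_\ell$ be the degree-one part of $\xi$ at layer $\ell$. Then $\zeta_1=0$ and

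$$
\zeta_{\ell+1}=D_\ell\Big(M_\ell\zeta_\ell+\sum_h t\,e^{t\,u^\top k_{\ell h}(q)}\,V_{\ell h}J_\ell u\Big). \tag{5}
$$

**Causal model.** The first $N-2$ tokens have state exactly $q_\ell$. Write the probe state as $q_\ell+\delta$ and the last state as $q_\ell+\xi$. After subtracting $q_\ell$, the averages returned to these two tokens are

$$
\frac{\alpha'e^{\Delta}\delta}{1+\alpha'(e^{\Delta}-1)}
\qquad\text{and}\qquad
\frac{\alpha(e^{\Delta_1}\delta+e^{\Delta_2}\xi)}{1+\alpha(e^{\Delta_1}+e^{\Delta_2}-2)}.
$$

Here $\Delta=\delta^\top(W_{\ell h}(q_\ell+\delta)+w_{\ell h})$, and $\Delta_1,\Delta_2$ are the inner products of $\delta,\xi$ with $W_{\ell h}(q_\ell+\xi)+w_{\ell h}$. Both fractions have entries in $\mathcal I_\ell$.

At $\alpha=\alpha'=0$ we again have $\xi=0$ and $\delta=tJ_\ell u$. Thus $\alpha\xi$ has no terms of degree below two. The degree-one part of $\xi$ is $\alpha\zeta_\ell$, where $\zeta_\ell$ satisfies (5) with $I$ in place of $M_\ell$.

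**The output.** In both models, unrolling the recursion gives

$$
\theta^\top\zeta_{L+1}=\sum_{\ell,h}t\,(u^\top c_{\ell h})\,e^{t\,u^\top k_{\ell h}(q)}.
$$

So $\varphi_j$ is a polynomial in $(\alpha,\alpha')$ of degree at most $jL$. It has no constant term, and its linear part is $\alpha\mu_{j-1}/(j-1)!$. Multiplication by $(N(N-1))^{jL}$ turns a monomial of degree $s$ into a monic polynomial in $N$ of degree $2jL-s$. The claim follows. ∎

The argument used only that each $f_\ell$ is affine near the relevant state. It therefore applies to arbitrary ReLU networks.

## Appendix B. Proof of Proposition 1

We use two elementary facts.

- **(F1)** A nonzero short rational has magnitude at least $2^{-\mathrm{poly}(n)}$. A short rational can be recovered in polynomial time from an approximation with tiny error, by continued fractions.
- **(F2)** If $R=2^{P+1}$, then $(1,R,\dots,R^{d-1})$ is orthogonal to no nonzero integer vector with entries bounded by $2^P$, because the last nonzero term dominates. Hence, for any family of hyperplanes with uniformly short coefficients, we can write down a short direction parallel to none of them. The same fact in dimension $d+1$ gives a short point on none of them.

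All frozen quantities are short, with a bound known to the learner, since they are sums and products of polynomially many weight matrices.

**Step 1: A radius of analyticity.** Fix a short $u$, and run the frozen network on $X_N(t)$ for complex $t$. Suppose that all states entering layer $\ell$ are within $\varepsilon\le1$ of $q_\ell$.

After removing a term independent of $j$, the scores in (1) are $(x_j-q_\ell)^\top(W_{\ell h}x_i+w_{\ell h})$. Their moduli are at most $2^{\mathrm{poly}(n)}\varepsilon$. If this is at most $1/4$, each exponential is within $0.3$ of $1$. The softmax denominators are then nonzero, and $\sum_j|\pi^h_{ij}|\le2$. The next states are therefore within $2^{\mathrm{poly}(n)}\varepsilon$ of $q_{\ell+1}$.

After $L$ layers, the accumulated factor is still $2^{\mathrm{poly}(n)}$. So for a tiny $\rho$, the frozen output is holomorphic on $|t|\le\rho$ and within $2^{\mathrm{poly}(n)}|t|$ of $F_1(q)$. The preactivations at $q$ are nonzero short rationals. By (F1), we can shrink $\rho$ so that the frozen and true outputs agree for real $|t|\le\rho$. The same argument applies when the last token is the perturbed one.

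**Step 2: The ruler.** By (F2), choose a short $v$ with $\gamma=v^\top\nabla F_1(q)\ne0$. For a tiny $\rho_0$,

$$
F_1(q+sv)=F_1(q)+\gamma s\qquad(|s|\le\rho_0).
$$

One comparison gives the sign of $\gamma$, and we negate $v$ if necessary.

Put $\phi(t)=(F(X_N(t))-F_1(q))/\gamma$, extended to complex $t$ by the frozen network. Shrink $\rho$ so that $|\phi|\le\rho_0\le1$ on $|t|\le\rho$. For real $t$ in this range, $b$ steps of bisection against the ruler give $\phi(t)$ with error at most $2^{1-b}+\tau/\gamma$.

**Step 3: Exact moments.** Let $0<\eta\le\rho/(2j)$. By the mean value theorem, the $j$th forward difference of $\phi$ with step $\eta$, divided by $j!\eta^j$, equals $\phi^{(j)}(t')/j!$ for some $t'\in[0,j\eta]$. By Cauchy's estimate, this differs from $\varphi_j(N)/\gamma$ by at most

$$
j(j+1)\,\eta\,(2/\rho)^{j+1}.
$$

Measurement errors of size $\epsilon$ add at most $(2/\eta)^j\epsilon$. Since $j\le2LH$, taking first $\eta$ and then $\epsilon$ tiny achieves any prescribed tiny error.

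By Lemma 1, $\mu_{j-1}/\gamma$ is a linear combination of the values $\varphi_j(N)/\gamma$ for $3\le N\le2jL+2$. Its coefficients come from Lagrange interpolation and are known and short. Since $\mu_{j-1}/\gamma$ is a short rational, (F1) recovers it exactly.

**Step 4: Separating the heads.** By (F2), choose a short $u_0$ such that $u_0^\top c_{\ell h}\ne0$ whenever $c_{\ell h}\ne0$, and $u_0^\top(K_{\ell h}-K_{\ell'h'})\ne0$ for distinct heads. The functions $u_0^\top(k_{\ell h}-k_{\ell'h'})$ are then nonconstant, affine and short. A tiny step from $q$ in a direction given by (F2) reaches a regular point $q_0$ with the same pattern at which none of them vanishes.

At $(u_0,q_0)$ we thus have

$$
\mu_s/\gamma=\sum_{a=1}^{n_0}\omega_a\nu_a^s,
$$

with $n_0\le LH$, distinct short nodes $\nu_a$, and nonzero weights $\omega_a$. By its Vandermonde factorization, the Hankel matrix $(\mu_{s+s'}/\gamma)_{0\le s,s'<LH}$ has rank $n_0$, and its leading $n_0\times n_0$ block is invertible. A linear system therefore gives the coefficients of $\prod_a(x-\nu_a)$. Its rational roots can be found in polynomial time, and a Vandermonde system then gives the weights.

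Repeat this at $(u_0+\varepsilon e_i,\,q_0+\varepsilon e_j)$ for $0\le i,j\le d$, where $e_0=0$ and $\varepsilon$ is tiny. The pattern is unchanged, so the same $v$ gives the same $\gamma$. The weights stay nonzero. Each node moves by less than a third of the smallest gap, so nodes can be matched between runs. Differences in $u$ give $c_{\ell h}/\gamma$ and the values of $k_{\ell h}$ at $d+1$ affinely independent points. These values determine $k_{\ell h}$.

**Step 5: The vector $g_1$.** In the unmasked model, $g_1=\nabla F_1(q)$. We measure it, divided by $\gamma$, on one-token prompts.

In the causal model, consider the length-$N$ prompt $(q,\dots,q,q+tu)$. The derivative of its output at $t=0$ is

$$
\theta^\top D_L\Big(I+\frac{M_L-I}{N}\Big)\cdots D_1\Big(I+\frac{M_1-I}{N}\Big)u.
$$

This is a polynomial in $1/N$ of degree at most $L$, with constant term $g_1^\top u$. We measure it for $N=1,\dots,L+1$ and $u=e_1,\dots,e_d$, then interpolate and round to obtain $g_1/\gamma$. ∎

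## Appendix C. Proofs for Section 6

### C.1 Proof of Lemma 2

Write $\Psi(p)=Gp+\psi$. The matrix $G=D_i(\sigma^0)$ is invertible. With $z_j=a_{ij}^\top p+b_{ij}$, the identity $z_+-z=(-z)_+$ gives

$$
\Psi^{-1}(f_i(p))=p+\sum_jG^{-1}B_{ij}\big((-1)^{\sigma^0_j}z_j\big)_+ . \tag{6}
$$

Suppose that the states entering a later layer are written as $x=G\tilde x+\psi'$. That layer acts on $\tilde x$ with the weights

$$
\begin{gathered}
\tilde W=G^\top WG,\qquad \tilde w=G^\top(W\psi'+w),\qquad \tilde V=G^{-1}VG,\\
\tilde A=AG,\qquad \tilde b=b+AM\psi',\qquad \tilde B=G^{-1}B,
\end{gathered}\tag{7}
$$

provided its output states are written as $G\tilde x+M\psi'$. Indeed, the scores change only by terms independent of the attended token. Apply (7) to each later layer in turn, and absorb the final affine map into the readout. This preserves $F$.

The frozen pieces of the two networks correspond after flipping the bits that are on in $\sigma^0$. We have $\tilde D_i=G^{-1}D_i$ and $\tilde r_i=r_i$. For $\ell>i$,

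$$
\tilde J_\ell=G^{-1}J_\ell,\qquad \tilde r_\ell=G^\top r_\ell,\qquad \tilde g_\ell=G^\top g_\ell .
$$

Substitution in (3) shows that the signature of any tail starting at or before layer $i$ is unchanged. In a later tail, each score map $k$ becomes $G^\top k(G\,\cdot+\psi')$, and each coefficient $c$ becomes $G^\top c$. Preactivations change only by signs and invertible changes of input, and the numbers $B_{\ell j}^\top g_{\ell+1}$ are unchanged. Assumption 1 is therefore preserved.

Each block is only composed with invertible affine maps, so Assumption 2 is also preserved. ∎

We may also permute neurons, or multiply a neuron's preactivation by a positive number while dividing its output column by that number. After rebasing a layer, we scale its neurons so that the first nonzero coordinate of each $a_{ij}$ is $\pm1$.

### C.2 Proof of Theorem 1

At the start of round $i$, the invariant is that we know layers $1,\dots,i-1$ of a network obtained from the target by rebasing those layers. All symbols refer to this network.

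**Step 0: One bit bound for all rounds.** Under successive rebasings, the map from new to original states entering layer $\ell$ has the form $G_\ell\tilde x+\psi_\ell$. Attention changes it to $G_\ell\tilde x+M_\ell\psi_\ell$, where $M_\ell$ is the original matrix. A rebased block then composes it with a frozen piece of the original $f_\ell$. Thus all these maps are built from $O(L)$ original matrices. By (6) and (7), a single polynomial bounds the bit length of every network that can arise.

Fix a polynomial $P$, and let $\mathcal H$ be the set of hyperplanes with integer coefficients bounded by $2^P$. Take $P$ large enough that $\mathcal H$ contains the zero set of every frozen preactivation in every such network, expressed in any of the coordinates $q_i$. These changes of coordinates are invertible by Assumption 1(1).

By (F2), choose a short $v$ parallel to no member of $\mathcal H$. For $\Pi\in\mathcal H$, define $s_\Pi(z)$ by $z+s_\Pi(z)v\in\Pi$. This is a short affine function with zero set $\Pi$. By (F2) again, choose a short $z_0$ at which all the $s_\Pi$ are distinct. Put $z_a=z_0+\varepsilon e_a$ for $a\in[d]$, with $\varepsilon$ so tiny that their order is unchanged. Choose a short $S$ larger than every $|s_\Pi(z_a)|$.

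For a short point $y$ on one of the lines $z_a+\mathbb Rv$, put $y^\pm=y\pm\varepsilon'v$. Here $\varepsilon'$ is so tiny that the segments from $y$ to $y^\pm$ meet $\bigcup\mathcal H$ at most at $y$. These choices do not depend on the round.

**Step 1: Signatures of the tail.** Let $z$ be short and on no member of $\mathcal H$. Let $\Phi$ be the one-token map of the known layers. It is onto, by Assumption 2 and the invertibility of the $M_\ell$.

Find $q$ with $\Phi(q)=z$, one block at a time. This can be done by trying all $2^m$ patterns of each block. The point $q$ is short, because it is the image of $z$ under the inverse of a frozen affine map. It is also regular: a vanishing preactivation in any layer would put $z$ on a member of $\mathcal H$.

Assumption 1 gives $\nabla F_1(q)\ne0$, distinct slopes and nonzero coefficients. Proposition 1 therefore returns all $LH$ heads. We compute the slopes of the known layers and delete those heads from the list.

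Let $\Phi_\sigma$ be the affine piece of $\Phi$ at $q$. By (3), each remaining pair $(k,c)$ corresponds to the pair

$$
\big(J_i^{-\top}\,k\circ\Phi_\sigma^{-1},\ J_i^{-\top}c\big)
$$

in the tail. The vectors $g_1$ and $g_i$ are related by a known invertible matrix. Hence we can compute the signature of the tail at $z$. For the rest of the round, we work in the tail.

**Step 2: Scores.** The score maps of layer $i$ are $z\mapsto W_{ih}z+w_{ih}$ at every point. Every neuron of layer $i$ has opposite states at $z_0-Sv$ and $z_0+Sv$. By Assumption 1(3), the slopes common to these two signatures are exactly the $W_{ih}$. This identifies all pairs $(W_{ih},w_{ih})$. The same condition lets us recognize these heads in every other signature.

**Step 3: Neurons.** Let $i<L$. If two points have the same layer-$i$ pattern, they share the slopes of layer $i+1$. If their patterns differ, Assumption 1(3) says that they share no slope of a later layer. This gives a test for equality of layer-$i$ patterns. For $i=L$, Assumption 1(1) and (3) show that the patterns agree exactly when the two vectors $g_L$ are parallel.

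On each line $y(s)=z_a+sv$, each neuron of layer $i$ switches once. The switching times are distinct short rationals $s_1<\dots<s_m$. Put $s_0=-S$. For $s\ge s_{j-1}$, the points $y(s)^+$ and $y(s_{j-1})^+$ have the same layer-$i$ pattern exactly when $s<s_j$. Bisection and (F1) therefore find each $s_j$ with polynomially many tests.

The order of the crossings is the same on all $d+1$ lines. We thus know each affine function $s_j(z)$ at $d+1$ affinely independent points, which determines it. The preactivation $a_{ij}^\top M_iz+b_{ij}$ is a nonzero multiple of $s_j(z)$.

**Step 4: Values.** Let $y_j$ be the $j$th crossing point on the line through $z_0$. It lies on only one member of $\mathcal H$. If another neuron of the tail vanished there, its frozen hyperplane would coincide with that of neuron $j$, contrary to Assumption 1(1). So the patterns at $y_j^-$ and $y_j^+$ differ only in neuron $(i,j)$. It follows that

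$$
r_i(y_j^+)-r_i(y_j^-)=\pm(B_{ij}^\top g_{i+1})\,a_{ij}.
$$

The scalar is nonzero by Assumption 1(2), and $A_i$ has rank $d$. Hence the $2m$ vectors $r_i(y_j^\pm)$ span $\mathbb R^d$.

A signature gives $r_i=g_i-\sum_hc_{ih}$ in the unmasked model and $r_i=g_i$ in the causal model. Its unknown factor multiplies both sides of $c_{ih}=V_{ih}^\top r_i$. These equations therefore determine every $V_{ih}$, and hence $M_i$.

Now rebase layer $i$ at the pattern of $z_0-Sv$. Each preactivation becomes a positive multiple of $-s_j(z)$. Since $M_i$ is known, our scaling convention determines $a_{ij}$ and $b_{ij}$. Along the line, the neurons now switch on in the order $1,\dots,m$. By Lemma 2, the signatures already computed remain valid.

**Step 5: Output weights for $i<L$.** Suppose that $B_{i1},\dots,B_{i,j-1}$ are known. The Jacobians of $f_i$ on the two sides of the $j$th crossing are

$$
D^-=I+\sum_{j'<j}B_{ij'}a_{ij'}^\top,\qquad D^+=D^-+B_{ij}a_{ij}^\top,
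$$

and $D^-$ is known. Let $\kappa^\pm$ be the sum of the score maps of the layers after $i$ in the signature at $y_j^\pm$. These are known affine functions.

On the hyperplane of neuron $j$, the two frozen pieces give the same state $q_{i+1}$. The later patterns also agree. For $z$ on that hyperplane, (3) therefore gives $\kappa^\pm(z)=(D^\pm)^\top\kappa(z)$ with a common vector $\kappa(z)$. Consequently,

$$
\kappa^+(z)-\kappa^-(z)=a_{ij}\,\big\langle B_{ij},\,(D^-)^{-\top}\kappa^-(z)\big\rangle .
$$

By Assumption 1(4), the vectors $\kappa^-(z)$ span $\mathbb R^d$. Evaluating this identity at $d$ affinely independent points of the hyperplane determines $B_{ij}$. Induction on $j$ completes the layer and restores the invariant.

**Step 6: The last layer.** Let $i=L$ and put $\omega_j=\theta^\top B_{Lj}$. After $j$ crossings, $r_L$ equals

$$
r^{(j)}=\theta+\sum_{j'\le j}\omega_{j'}a_{Lj'}.
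$$

We know each $r^{(j)}$ up to a positive factor. Let $\hat\theta=\lambda\theta$ be our multiple of $r^{(0)}$.

Suppose that $\lambda r^{(j-1)}$ is known. The vectors $r^{(j)}$ and $a_{Lj}$ are linearly independent, since otherwise $r^{(j)}$ and $r^{(j-1)}$ would be dependent, contrary to Assumption 1(3). The equation

$$
\lambda r^{(j)}-\lambda\omega_j\,a_{Lj}=\lambda r^{(j-1)}
$$

therefore determines both $\lambda\omega_j$ and $\lambda r^{(j)}$.

Use the readout $\hat\theta$, with offset zero, and the columns $\hat B_{Lj}=\lambda\omega_j\hat\theta/\|\hat\theta\|^2$. Then $\hat\theta^\top\hat f_L=\lambda\theta^\top f_L$. All other weights equal those of a network computing $F$. Hence $\widehat F=\lambda F+\lambda_0$ on every prompt.

With value queries, choose two short one-token prompts on which $\widehat F$ differs. Their $F$-values are short rationals. By (F1), two queries determine these values, and hence $\lambda$ and $\lambda_0$.

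There are $L$ rounds, each with polynomially many calls to Algorithm 1 at uniformly short points. The longest prompt in Algorithm 1 has length $4L^2H+2$. This proves the stated bounds. ∎

### C.3 Proof of Theorem 2

Consider one block with weights $(A,b,B)$, and a target state $y$. Suppose that

$$
s\ge0,\qquad s'=(I+AB)s-Ay-b\ge0,\qquad s_js'_j=0\ \text{ for all }j. \tag{8}
$$

Then $p=y-Bs$ satisfies $Ap+b=s-s'$. Hence $(Ap+b)_+=s$ and $f(p)=y$.

A linear complementarity problem whose matrix has positive definite symmetric part has a unique solution for every right-hand side (Cottle et al., 1992). Thus (8) is solvable and $f$ is onto.

The learner knows only a rebased block $(\tilde A,\tilde b,\tilde B)$. We claim that there is a short positive diagonal matrix $\Lambda$ for which $\Lambda(I+\tilde A\tilde B)$ has positive definite symmetric part.

The change (7) preserves $AB$, so it suffices to consider (6) and the scaling. Let $E$ be the set of negated neurons. For some short $\lambda_j>0$,

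$$
\tilde a_j=\pm\lambda_ja_j,\qquad \tilde B_j=G^{-1}B_j/\lambda_j,\qquad G=I+\sum_{j\in E}B_ja_j^\top,
$$

with the minus sign for $j\in E$. Given $\tilde s\ne0$, put $p=-\tilde B\tilde s$ and $\tilde s'=\tilde s-\tilde Ap=(I+\tilde A\tilde B)\tilde s$. Define

$$
(s_j,s'_j)=
\begin{cases}
(\tilde s_j,\tilde s'_j)/\lambda_j,&j\notin E,\\
(\tilde s'_j,\tilde s_j)/\lambda_j,&j\in E.
\end{cases}
$$

Then $s-s'=Ap$ and $p+Bs=G(p+\tilde B\tilde s)=0$. So $s'=(I+AB)s$. Also $s\ne0$, since $s=0$ would give $s'=0$ and then $\tilde s=0$. With $\Lambda=\mathrm{diag}(\lambda_j^{-2})$,

$$
\tilde s^\top\Lambda(I+\tilde A\tilde B)\tilde s=s^\top(I+AB)s>0,
$$

which proves the claim.

The valid diagonal matrices $\Lambda$ form a convex set. A short positive definite matrix has smallest eigenvalue at least $2^{-\mathrm{poly}(n)}$. The set therefore contains a ball of radius $2^{-\mathrm{poly}(n)}$ within distance $2^{\mathrm{poly}(n)}$ of the origin. Symmetric Gaussian elimination gives a polynomial-time separation oracle. The ellipsoid method thus finds a valid $\Lambda$ in polynomial time (Grötschel et al., 1988).

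Multiplying $s'$ by $\Lambda$ shows that (8) is solvable for the rebased block. Its solutions are the minimizers of the convex quadratic $s^\top\Lambda s'$ subject to $s,s'\ge0$. Rational convex quadratic programs can be solved exactly in polynomial time (Kozlov et al., 1979). Every preimage computation in Theorem 1 therefore takes polynomial time. ∎

## Appendix D. Proofs for Section 7

### D.1 Proof of Proposition 2

Fix a tail, the patterns and the indices. Each requirement of Assumption 1 says that a matrix with polynomial entries has at least a specified rank. For condition (4), write the summed score map as $Kz+k_0$ and the hyperplane as $a^\top z+b=0$. It suffices that

$$
\det\begin{pmatrix}K&k_0\\ a^\top&b\end{pmatrix}\ne0 .
$$

The table gives, for each requirement, weights at which a relevant minor is nonzero. Unlisted weights are zero, and $E=e_1e_1^\top$. The same choices work for both masks.

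| Requirement | Weights |
|---|---|
| $M_\ell,D_\ell$ invertible | All zero |
| $A_\ell$ has rank $d$ | Its first $d$ rows form $I$ |
| Independent gradients | The two neurons have rows $e_1,e_2$ |
| $c_{\ell h}\ne0$ | $\theta=e_1$, $V_{\ell h}=E$ |
| $B_{\ell j}^\top g_{\ell+1}\ne0$ | $\theta=B_{\ell j}=e_1$ |
| Distinct heads have distinct slopes | $W_{\ell h}=E$ |
| A slope changes with an earlier neuron | $W_{\ell h}=E$, and that neuron has row and column $e_1$; the slopes are $E$ and $4E$ |
| Independent $r_L$ when neuron $j$ differs | $\theta=B_{Lj}=e_1$, $a_{Lj}=e_2$ |
| Condition (4) | $\sum_hW_{i+1,h}=I$, $a_{ij}=e_1$, $b_{ij}=1$ |

The last choice is possible because $d_0H\ge d$.

Assumption 1 therefore holds off the zero sets of at most $4^{Lm}\mathrm{poly}(L,H,d,m)$ nonzero polynomials, each of degree $O(dL)$. These sets have measure zero. A nonzero polynomial of degree $D$ vanishes with probability at most $D/Q$ when its variables are independent and uniform on sets of size at least $Q$ (Schwartz, 1980). A union bound completes the proof. ∎

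### D.2 Proof of Proposition 3

**The family.** Start with $V_{11}=0$, $V_{21}=I$ and

$$
f_1(p)=\Big(p_1,\dots,p_{d-1},\ 1+|p_d|+\sum_{k<d}\big[(p_k-p_d)_++(-p_k-p_d)_+\big]\Big).
$$

This has the form (2) with $2d$ neurons. Its last coordinate is at least $1+\|p\|_\infty$.

The networks differ only in the preactivation of the first neuron of layer 2. For $s\in\{\pm1\}^{d-1}$, the network $F_s$ uses

$$
z_s(p)=\sum_{k<d}s_kp_k-\big(d-\tfrac32\big)p_d .
$$

A further network $F_\varnothing$ uses $z_\varnothing(p)=-p_d$. All unspecified weights start at zero.

Perturb every weight by at most a sufficiently small $\eta=1/\mathrm{poly}(d)$, using the same perturbation for shared weights. By Proposition 2 with $\delta=2^{-d}$, this can be done with $\mathrm{poly}(d)$ bits so that all $2^{d-1}+1$ networks satisfy Assumption 1.

**A query excludes at most one $F_s$.** Let $\varepsilon=1/(100d)$ and

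$$
C_\varepsilon=\{x:\ x_d\ge\tfrac12,\ |x_k|\le(1+\varepsilon)x_d\ \text{ for }k<d\}.
$$

The perturbation changes $f_1(p)$ by at most $\mathrm{poly}(d)\,\eta\,(1+\|p\|_\infty)$. Hence every state leaving layer 1 lies in $C_\varepsilon$. This set is convex and $V_{21}$ is close to $I$. So every input to $f_2$ lies in $C_{2\varepsilon}$, for all prompts.

On $C_{2\varepsilon}$, for $s\ne s'$, the unperturbed preactivations satisfy

$$
z_s(p)+z_{s'}(p)\le\big(2(d-2)(1+2\varepsilon)-(2d-3)\big)p_d\le-0.9\,p_d .
$$

The perturbation changes each preactivation by at most $\mathrm{poly}(d)\,\eta\,p_d$. Thus at most one $z_s$ is positive, and $z_\varnothing$ is negative. Only the last token's input to $f_2$ affects the output. Each prompt therefore satisfies $F_s(X)\ne F_\varnothing(X)$ for at most one $s$.

**The networks are inequivalent.** On one-token prompts near $0$, no $z_s$ is positive, so $F_s=F_\varnothing$ there. Assumption 1 makes $F_\varnothing$ nonconstant on this neighborhood. Any affine relation between $F_s$ and $F_\varnothing$ must therefore be the identity.

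On the one-token prompt $10d\,(s,1)$, the unperturbed value of $z_s$ is $8d+3$, so the neuron is on. Since $\theta^\top B_{21}\ne0$ by Assumption 1(2), the two outputs differ there. Hence $F_s$ is not an affine image of $F_\varnothing$.

If a deterministic algorithm makes fewer than $2^{d-1}$ queries to $F_\varnothing$, some $F_s$ gives the same answers. Its output cannot be correct for both networks. ∎
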